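# Sampling From a Schrödinger Bridge at Rates That Depend Only on Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The plug-in sampler for a Schrödinger bridge rescales the reference kernel between $n$ draws from each marginal, picks a pair, and connects it by a bridge of the reference process. Stromme (2023a) bounded its error for Brownian motion and subGaussian marginals, and asked about other references. We prove convergence in total variation whenever the reference has an endpoint density with respect to a product measure and the Schrödinger problem has finite value. The error bound involves only the density of the optimal plan with respect to the product of its marginals. The same bound holds for estimating bounded conditional expectations in $L^1$.

We then determine the worst-case error, up to constants, when the information between the endpoints is at most a large number $H$. For Shannon information, $\exp\exp\Theta(H/\varepsilon)$ samples suffice for a small error $\varepsilon$. Every sampler needs this many in the worst case, even for planar Brownian motion. For Sibson information of order at least two, the worst-case sample size for a small constant error is $e^{3H}$, up to a factor polynomial in $H$.

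## 1 INTRODUCTION

Given the law $R$ of a reference process and two distributions $\mu,\nu$, the Schrödinger bridge $D_\star$ solves

$$\min_{D:\ D_0=\mu,\ D_1=\nu}\mathrm{KL}(D\,\|\,R).\tag{1.1}$$

It is a standard model for the evolution of a population observed at two times. Its endpoint law $\pi_\star$ is an entropic optimal transport (OT) plan for the cost $-\log k$, where $k$ is the endpoint density of $R$ (Léonard, 2014).

### 1.1 The Plug-in Sampler

Stromme (2023a) studied how to draw a path from $D_\star$ using only samples from $\mu$ and $\nu$. For Brownian motion and subGaussian marginals, he showed that the plug-in sampler has relative entropy error $O(n^{-1/2})$, and hence total variation error $O(n^{-1/4})$. He proposed two problems: to treat other references, and to estimate general conditional expectations under $\pi_\star$.

His proof bounds the error by the bias of the empirical entropic OT value, which depends on the size of the cost. For a general reference, the cost may be irregular, nonintegrable or infinite.

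### 1.2 Information and Sample Size

Let $p=\mathrm d\pi_\star/\mathrm d(\mu\otimes\nu)$. If $p$ were known, one could use importance sampling, whose sample size is governed by $\log p$ (Chatterjee and Diaconis, 2018). The mean of $\log p$ under $\pi_\star$ is the mutual information between the endpoints.

Here $p$ is unknown, and depends on the marginals through a nonlinear system that can be arbitrarily ill-conditioned. We ask whether information alone still controls the sample size, and at what rate.

### 1.3 Contributions

Suppose that $R$ has an endpoint density with respect to a product measure and that (1.1) is finite. Theorem 4 shows that the law $\hat D_n$ of the plug-in sampler satisfies

$$\mathrm{TV}(\hat D_n,D_\star)\leqslant C\,\mathbb E_{\pi_\star}[\omega(\delta_np)]\longrightarrow0 .$$

The constant $C$ is universal, $\delta_n$ is the error of importance sampling with known weights, and $\omega(z)$ equals $z\log(e/z)$ for $z\leqslant1$ and $1$ thereafter. The same bound holds for conditional expectations of bounded functions. This answers both problems above, in total variation and $L^1$ respectively.

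Corollary 5 and Theorem 6 give the worst-case error of the plug-in sampler. For large $M$ and $n$, it is the smaller of $1$ and the following, up to constants depending only on $\alpha$.

| Assumption on the endpoints | Worst-case error |
|---|---|
| Shannon information at most $\log M$ | $\log M/\log\log n$ |
| Both Sibson informations of order $\alpha\in(1,\infty)$ at most $\log M$ | $(M^{1+\gamma}/n^{\gamma})^{\beta}$ |
| $p\leqslant M$ | $M^{3/2}/\sqrt n$ |

Here $\beta=1-1/\alpha$ and $\gamma=\min(\beta,1/2)$. No sampler improves the first row by more than a constant, or the others by more than a factor of order $\log n$. Under a Shannon bound, not knowing the weights therefore costs an additional exponential.

The main tool is a stability inequality for Schrödinger plans whose constants do not depend on the cost (Lemma 9 and Corollary 8).

### 1.4 Related Work

Finite-sample bounds for entropic OT use smooth costs (Genevay et al., 2019; Mena and Niles-Weed, 2019), bounded costs (Rigollet and Stromme, 2025), or Lipschitz costs and the geometry of the supports (Stromme, 2023b; González-Sanz et al., 2026). The closest is Stromme (2023b), whose argument passes through $\|p\|_{L^2(\mu\otimes\nu)}$ but also needs a bounded cost. González-Sanz and Hundrieser (2023) prove limit theorems for bounded nonsmooth costs. Pooladian and Niles-Weed (2025) estimate the drift for a Brownian reference, and Boïté et al. (2026) study averaged unregularized plans.

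Ghosal et al. (2022) and Nutz and Wiesel (2023) prove qualitative stability in the marginals. The quantitative bounds of Eckstein and Nutz (2022) depend on the cost. Our argument starts from the classical observation, familiar from electrical networks, that all current crosses a level set of the potential in the same direction.

For sampling with a known density ratio under divergence constraints, see Block and Polyanskiy (2023). Our minimax bound uses moment matching as in Cai and Low (2011) and Jiao et al. (2018), with a reweighting device from Wu and Yang (2016).

## 2 PRELIMINARIES

### 2.1 Notation and Definitions

All spaces are standard Borel. We write $\|\cdot\|$ for the total mass norm of a signed measure, so $\mathrm{TV}(P,Q)=\frac12\|P-Q\|$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants unless stated otherwise. The marginals of a measure $P$ on a product space are $P_0,P_1$.

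The function

$$\omega(z)=\int_0^1\min(1,z/s)\,\mathrm ds\tag{2.1}$$

is the one in Section 1.3. It is concave and nondecreasing. For $0<\beta<1$ and $t\geqslant0$,

$$\min(1,z)\leqslant\omega(z)\leqslant\frac{z^\beta}{1-\beta},\qquad\omega(tz)\leqslant\max(1,t)\,\omega(z).\tag{2.2}$$

### 2.2 Background on the Schrödinger Bridge

We assume that the endpoint law of $R$ is $R_{01}=k\,(m_0\otimes m_1)$, where $m_0,m_1$ are $\sigma$-finite and $k$ is finite and nonnegative. We fix a version $R^{xy}$ of the law of $R$ given its endpoints. By the chain rule, the solution of (1.1) is

$$D_\star=\int R^{xy}\,\mathrm d\pi_\star(x,y),\tag{2.3}$$

where $\pi_\star$ minimizes $\mathrm{KL}(\cdot\,\|\,R_{01})$ over couplings of $\mu$ and $\nu$. A *scaling* of $k$ is a function $a(x)k(x,y)b(y)$ with $a,b$ measurable, positive and finite. Scalings of matrices are defined in the same way.

We use the following known results.

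**Proposition 1.**

1. (Csiszár, 1975.) *If $P$ minimizes $\mathrm{KL}(\cdot\,\|\,Q)$ over a convex set containing $P'$, with finite minimum, then $\mathrm{KL}(P'\,\|\,Q)\geqslant\mathrm{KL}(P'\,\|\,P)+\mathrm{KL}(P\,\|\,Q)$. On a finite product space, iterative proportional fitting converges to the minimizer under marginal constraints whenever the minimum is finite.*
2. (Ghosal et al., 2022.) *If $k$ is positive, bounded and continuous on $\mathbb R^d\times\mathbb R^d$, then any $\mu,\nu$ have a unique coupling whose density with respect to $\mu\otimes\nu$ is a scaling of $k$. It is the entropic OT plan whenever that problem is finite.*

### 2.3 Assumptions

Our only standing assumption is the following.

**(A)** The coupling $\pi_\star$ of $\mu,\nu$ has a density $p$ with respect to $\mu\otimes\nu$ that is an almost everywhere limit of scalings of $k$. The bridge $D_\star$ is given by (2.3).

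By Proposition 1(2), this covers Brownian motion with arbitrary marginals. It also covers every problem of finite value, by a standard approximation (see Nutz, 2021).

**Proposition 2.** *If $R$ is a probability measure and (1.1) is finite, then $\pi_\star$ is a total variation limit of measures $a(x)b(y)R_{01}$ with $a,b$ positive simple functions. In particular, (A) holds.*

*Proof.* Take increasing finite partitions that generate the two $\sigma$-fields. Let $\pi_m$ minimize $\mathrm{KL}(\cdot\,\|\,R_{01})$ among laws whose marginals agree with $\mu,\nu$ on the $m$th partitions. Its density with respect to $R_{01}$ is constant on product cells. By Proposition 1(1), it is a limit of measures of the stated form, after perturbing any zero factors.

The minimum values increase and are bounded by $\mathrm{KL}(\pi_\star\,\|\,R_{01})$. Proposition 1(1) and Pinsker's inequality show that $(\pi_m)$ is Cauchy. Its limit couples $\mu$ and $\nu$, and equals $\pi_\star$ by lower semicontinuity. To obtain (A), take an almost everywhere convergent subsequence of the approximating densities and divide by $\frac{\mathrm d\mu}{\mathrm dm_0}\frac{\mathrm d\nu}{\mathrm dm_1}$. $\square$

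Absolute continuity cannot be dropped. A sampler that returns a pair of its sample points always has endpoint law absolutely continuous with respect to $\mu\otimes\nu$.

## 3 MAIN RESULTS

### 3.1 Sampling With a General Reference

For a nonnegative $n\times n$ matrix $B$, define its marginal error

$$\rho(B)=\sum_i\Big|\sum_jB_{ij}-\frac1n\Big|+\sum_j\Big|\sum_iB_{ij}-\frac1n\Big|.$$

Let $\mathcal S(K)$ be the closure of the set of scalings of a matrix $K$.

> **Algorithm 1: Plug-in sampler.**
>
> 1. Draw independent $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$, and set $K_{ij}=k(X_i,Y_j)$.
> 2. By any measurable rule, choose $B\in\mathcal S(K)$ with $\rho(B)\leqslant\inf_{\mathcal S(K)}\rho+n^{-1/2}$.
> 3. Draw $(i,j)$ with probability proportional to $B_{ij}$, or uniformly if $B=0$.
> 4. Return a path from $R^{X_iY_j}$.

When $k>0$, the infimum is zero and step 2 can be carried out by Sinkhorn's algorithm. The choice $\rho(B)=0$ is the sampler of Stromme (2023a), which we call the *exact* plug-in sampler. When $k$ has zeros, the empirical problem may be infeasible. Step 2 remains well defined, although we make no claim about its running time.

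**Definition 3.** *Let $\hat D_n$ be the law of the output of Algorithm 1. For a function $h(x,y)$ with values in a Euclidean space, put $h_\star(x)=\mathbb E_{\pi_\star}[h\,|\,x]$. To estimate $h_\star(x)$, replace $X_I$ by $x$ for a uniformly random index $I$, compute $B$, and set*

$$\hat h_n(x)=n\sum_jB_{Ij}\,h(x,Y_j).$$

The importance sampling error is

$$\delta_n=\frac1{\sqrt n}+\mathbb E\Big|\frac1n\sum_jp(X_1,Y_j)-1\Big|+\mathbb E\Big|\frac1n\sum_ip(X_i,Y_1)-1\Big|.$$

**Theorem 4.** *Assume (A), and let $\varepsilon_n=\mathbb E_{\pi_\star}[\omega(\delta_np)]$. Then $\varepsilon_n\to0$, and for every measurable $h$ with $|h|\leqslant1$,*

$$\mathrm{TV}(\hat D_n,D_\star)\lesssim\varepsilon_n,\qquad\mathbb E\|\hat h_n-h_\star\|_{L^1(\mu)}\lesssim\varepsilon_n .$$

*If $p\leqslant M$, both bounds also hold with $M^{3/2}/\sqrt n$ in place of $\varepsilon_n$.*

### 3.2 Sharp Rates Under Information Bounds

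We consider three kinds of classes of problems satisfying (A).

- $\mathcal C_1(M)$ consists of those with $\mathrm{KL}(\pi_\star\,\|\,\mu\otimes\nu)\leqslant\log M$.
- For $1<\alpha<\infty$ and $\beta=1-1/\alpha$, the class $\mathcal C_\alpha(M)$ consists of those with
$$\int\|p(x,\cdot)\|_{L^\alpha(\nu)}\,\mathrm d\mu(x)\leqslant M^\beta,\qquad\int\|p(\cdot,y)\|_{L^\alpha(\mu)}\,\mathrm d\nu(y)\leqslant M^\beta .$$
This says that the order-$\alpha$ information of Sibson (1969) is at most $\log M$ in both directions.
- $\mathcal C_\infty(M)$ consists of those with $p\leqslant M$.

With $\gamma=\min(\beta,1/2)$, set

$$r_1=\frac{\log M}{\log\log n},\qquad r_\alpha=\Big(\frac{M^{1+\gamma}}{n^\gamma}\Big)^{\beta},\qquad r_\infty=\frac{M^{3/2}}{\sqrt n}.$$

In the next two statements, $\alpha\in[1,\infty]$, constants depend only on $\alpha$, and $M,n$ exceed a constant depending only on $\alpha$.

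**Corollary 5.** *On $\mathcal C_\alpha(M)$, both errors in Theorem 4 are $\lesssim\min(1,r_\alpha)$.*

By a *sampler* we mean any randomized procedure that knows the reference, receives $n$ draws from each marginal, and returns a path. Its error is the total variation distance from its unconditional law to $D_\star$.

**Theorem 6.** *Let the reference be Brownian motion in $\mathbb R^2$ with any fixed variance. Over problems in $\mathcal C_\alpha(M)$ with finitely supported marginals:*

1. *The exact plug-in sampler has worst-case error $\gtrsim\min(1,r_\alpha)$.*
2. *Every sampler has worst-case error $\gtrsim\min(1,r_1)$ if $\alpha=1$, and $\gtrsim\min(1,r_\alpha/\log n)$ if $\alpha>1$.*

Taking $M=e^H$ gives the sample sizes in the abstract. The proof also shows that, for fixed large $M$ and $n$, the exact plug-in sampler has unbounded $\mathrm{KL}(\hat D_n\,\|\,D_\star)$ on $\mathcal C_\infty(M)$. This is why we work in total variation.

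### 3.3 Heavy Tails and Stability

The quantity $\varepsilon_n$ can be bounded without solving the Schrödinger problem. For example, any positive moment gives a polynomial rate.

**Corollary 7.** *Let $\mu,\nu$ on $\mathbb R^d$ have a finite moment of order $q>0$. Let $k$ be either a Brownian kernel $e^{-\eta|x-y|^2}$, or a positive bounded kernel with $\log k$ Lipschitz, such as that of the Cauchy process. Then $\varepsilon_n=O(n^{-a^2/(1+a)})$ for every $0<a<q/(q+d)$.*

Our method also bounds the effect of an arbitrary perturbation of the marginals.

**Corollary 8.** *Let $R$ be a probability measure as in Section 2.2. Suppose (1.1) is finite for $(\mu,\nu)$ and for $(\mu',\nu')$, with solutions $D_\star,D_\star'$. Then*

$$\mathrm{TV}(D_\star,D_\star')\lesssim\mathbb E_{\pi_\star}[\omega(\delta p)],\qquad\delta=\|\mu-\mu'\|+\|\nu-\nu'\|.$$

## 4 PROOF OF THEOREM 4

We compare $B$ with the importance sampling matrix $A_{ij}=p(X_i,Y_j)/n^2$, using the following deterministic inequality.

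**Lemma 9.** *Let $\lambda_0,\lambda_1$ be probability measures, and write $\rho(Q)=\|Q_0-\lambda_0\|+\|Q_1-\lambda_1\|$. Let $P=p\,(\lambda_0\otimes\lambda_1)$ and $P'=e^{u(x)-v(y)}P$ be finite measures, where $u,v$ are real and measurable. If $\rho(P)+\rho(P')\leqslant\delta$ with $\delta>0$, then*

$$\|P-P'\|\lesssim\delta+\omega(\delta)+\int\omega(\delta p)\,\mathrm dP.\tag{4.1}$$

*If $p\leqslant M$ with $M\geqslant1$, then $\|P-P'\|\lesssim M\delta$.*

We first deduce the theorem and then prove the lemma.

**Importance sampling.** For $|h|\leqslant1$ and $t>0$, split according to whether $p>t$ and use the variance on the truncated part. For $\mu$-almost every $x$, this gives

$$\mathbb E\Big|\frac1n\sum_j(ph)(x,Y_j)-h_\star(x)\Big|\leqslant2\int_{p>t}p\,\mathrm d\nu+\Big(\frac1n\int_{p\leqslant t}p^2\,\mathrm d\nu\Big)^{1/2}.\tag{4.2}$$

Taking $h=1$, and then exchanging the marginals, yields

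$$\delta_n\leqslant n^{-1/2}+4\pi_\star(p>t)+2\sqrt{t/n}.\tag{4.3}$$

Thus $\delta_n\to0$, and $\varepsilon_n\to0$ by dominated convergence. Since $\pi_\star(p<1/2)\leqslant1/2$ and $\delta_n\leqslant5$, we also have

$$n^{-1/2}\leqslant\delta_n\lesssim\omega(\delta_n)\lesssim\varepsilon_n.\tag{4.4}$$

**Comparing the matrices.** By (A), $A\in\mathcal S(K)$ almost surely. Therefore

$$\rho(A)+\rho(B)\leqslant\hat\delta:=2\rho(A)+n^{-1/2},\qquad\mathbb E\hat\delta\leqslant2\delta_n .$$

Any two scalings of $K$ are scalings of each other. Lemma 9, with uniform $\lambda_0,\lambda_1$, thus extends by continuity to pairs in $\mathcal S(K)$. Writing $p_{ij}=p(X_i,Y_j)$, we get

$$\|A-B\|\lesssim\hat\delta+\omega(\hat\delta)+\sum_{i,j}A_{ij}\,\omega(\hat\delta p_{ij}).\tag{4.5}$$

The first two terms have expectation $\lesssim\varepsilon_n$, by concavity and (4.4). Entries with $p_{ij}>1/\delta_n$ contribute at most $\pi_\star(p>1/\delta_n)\leqslant\varepsilon_n$ in expectation. By (2.2), the other entries contribute at most $(1+\hat\delta/\delta_n)G$, where

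$$G=\frac1{n^2}\sum_{i,j}g(X_i,Y_j),\qquad g=p\,\omega(\delta_np)\,\mathbb 1[p\leqslant1/\delta_n].$$

We have $\mathbb EG\leqslant\varepsilon_n$ and $0\leqslant g\leqslant\sqrt n$. Moreover, integrating $g$ in either variable gives at most $1$. Hence

$$\operatorname{Var}G\leqslant\frac{\mathbb E\big[\mathbb E[g\,|\,X_1]^2\big]+\mathbb E\big[\mathbb E[g\,|\,Y_1]^2\big]}{n}+\frac{\mathbb Eg^2}{n^2}\leqslant\frac{3\varepsilon_n}n,$$

where $g$ is evaluated at $(X_1,Y_1)$. Chebyshev's inequality and (4.4) give $\mathbb P(G>2\varepsilon_n)\leqslant3/(n\varepsilon_n)\lesssim\varepsilon_n$.

On this event, use $\|A-B\|\leqslant2+\hat\delta$. On its complement, use (4.5). Together these give

$$\mathbb E\|A-B\|\lesssim\varepsilon_n.\tag{4.6}$$

**The sampler.** Normalizing $B$ in step 3 changes it by at most $\rho(B)\leqslant\hat\delta$ in norm. Also,

$$\mathbb E\sum_{i,j}A_{ij}\,\mathbb 1[(X_i,Y_j)\in E]=\pi_\star(E)$$

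for every measurable $E$. So the endpoint law chosen by the sampler is within $\mathbb E\|A-B\|+\mathbb E\hat\delta$ of $\pi_\star$. Applying the kernel $R^{xy}$ does not increase this distance.

**The estimator.** If $x\sim\mu$, inserting $x$ leaves the sample iid and independent of $I$. Thus $\mathbb E\|\hat h_n-h_\star\|_{L^1(\mu)}$ is at most $\mathbb E\|A-B\|$ plus the $\mu$-integral of (4.2). With $t=1/\delta_n$, that integral is at most

$$2\varepsilon_n+\sqrt{\varepsilon_n/(n\delta_n)}\leqslant2\varepsilon_n+\sqrt{\varepsilon_n\delta_n}\lesssim\varepsilon_n .$$

Finally, suppose $p\leqslant M$. Taking $t=M$ in (4.2) and (4.3) bounds both by a constant times $\sqrt{M/n}$. The last assertion of Lemma 9 gives $\mathbb E\|A-B\|\lesssim M^{3/2}/\sqrt n$, and the rest is unchanged. This proves Theorem 4, given the lemma.

*Proof of Lemma 9.* Both claims are immediate for $\delta>1$, so assume $\delta\leqslant1$. Put $\Delta=u(x)-v(y)$. The total masses of $P$ and $P'$ differ by at most $\delta$, so

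$$\|P-P'\|\leqslant\delta+2\int(1-e^\Delta)_+\,\mathrm dP\leqslant\delta+2\int\min(1,|\Delta|)\,\mathrm dP.\tag{4.7}$$

*Step 1: crossing a level.* For $t\in\mathbb R$, the function $\psi=\mathbb 1[u>t]-\mathbb 1[v>t]$ is zero or has the sign of $\Delta$. Hence

$$\int|\psi|\,|e^\Delta-1|\,\mathrm dP=\int\psi\,\mathrm d(P'-P)\leqslant\delta .$$

The same holds with $\geqslant$ in place of $>$.

Say that $(x,y)$ *meets* $Z\subset\mathbb R$ if the closed segment between $u(x)$ and $v(y)$ intersects $Z$. Since $\min(1,|\Delta|)\leqslant2|e^\Delta-1|$, every finite $Z$ satisfies

$$\int_{\text{meets }Z}\min(1,|\Delta|)\,\mathrm dP\leqslant4|Z|\delta.\tag{4.8}$$

*Step 2: choosing the levels.* Fix $s\in(0,1]$, and put

$$\bar p=p\,\mathbb 1[p\leqslant s/\delta],\qquad\tau=P(p>s/\delta).$$

Let $\sigma$ be the image of the finite measure $\bar p^{\,2}(\lambda_0\otimes\lambda_1)$ under $(x,y)\mapsto u(x)$. Then

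$$\tau+\frac\delta s\,\sigma(\mathbb R)=\int\min(1,\delta p/s)\,\mathrm dP.\tag{4.9}$$

Using quantiles of $\sigma$, choose a nonempty set $Z$ with $|Z|\leqslant1+16\sigma(\mathbb R)$ such that each component of $\mathbb R\setminus Z$ has $\sigma$-mass at most $1/16$. Define

$$\zeta(t)=\operatorname{dist}(t,Z),\qquad Z_r=\{z\pm r:z\in Z\},\qquad V(r)=\lambda_0(\zeta(u)>r)+\lambda_1(\zeta(v)>r).$$

*Step 3: the potentials concentrate near $Z$.* Let $0<r\leqslant1/2$, and consider a pair with $\zeta(u)>2r$.

Suppose first that $v$ is not in the same component of $\{\zeta>r\}$ as $u$. Then the pair meets $Z_r$ and has $|\Delta|\geqslant r$. By (4.8), such pairs have $P$-mass at most $8|Z|\delta/r$.

Each component $J$ of $\{\zeta>r\}$ has $\sigma(J)\leqslant1/16$. By Cauchy–Schwarz, applied twice, the remaining pairs have mass at most

$$\tau+\sum_J\sqrt{\sigma(J)\,\lambda_0(u\in J,\ \zeta(u)>2r)\,\lambda_1(v\in J)}\leqslant\tau+\frac14\sqrt{V(2r)V(r)} .$$

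Pairs with $\zeta(v)>2r$ obey the same two bounds. Since $\rho(P)\leqslant\delta$, we obtain

$$V(2r)\leqslant\delta+2\tau+\frac{16|Z|\delta}r+\frac12\sqrt{V(2r)V(r)} .$$

The last term is at most $V(2r)/2+V(r)/8$, so

$$V(2r)\leqslant4\tau+\frac{34|Z|\delta}r+\frac14V(r).$$

Iterating over $r,r/2,r/4,\dots$ and using $V\leqslant2$ gives

$$V(2r)\leqslant6\tau+68|Z|\delta/r.\tag{4.10}$$

*Step 4: a tail bound for $\Delta$.* A pair with $|\Delta|>s$ and $\zeta(u)\leqslant s/2$ meets $Z_{s/2}$. By (4.8) and (4.10),

$$P(|\Delta|>s)\leqslant\delta+V(s/2)+16|Z|\delta/s\lesssim\tau+|Z|\delta/s .$$

The left side is also at most $2$. The bound on $|Z|$ and (4.9) now give

$$P(|\Delta|>s)\lesssim\min(1,\delta/s)+\int\min(1,\delta p/s)\,\mathrm dP .$$

Integrating over $s\in(0,1]$ and applying (2.1) and (4.7) proves (4.1).

*Step 5: bounded densities.* Suppose $p\leqslant M$. This time choose a nonempty $Z$ with $|Z|\leqslant1+4M$ such that each component $J$ of $\mathbb R\setminus Z$ satisfies

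$$\lambda_0(u\in J)+\lambda_1(v\in J)\leqslant1/(2M).$$

Let $\phi=\min(1,\operatorname{dist}(\cdot,Z))$ and $\Phi=\int\phi(u)\,\mathrm d\lambda_0+\int\phi(v)\,\mathrm d\lambda_1$.

Pairs that do not meet $Z$ contribute at most $\Phi/2$ to $\int(\phi(u)+\phi(v))\,\mathrm dP$. On the other pairs, $\phi(u)+\phi(v)\leqslant2\min(1,|\Delta|)$. Thus $\Phi\leqslant\delta+\Phi/2+8|Z|\delta$, and so $\Phi\lesssim M\delta$.

Let $Z'$ consist of $Z$ and the midpoints of its consecutive elements. A pair that does not meet $Z'$ satisfies $\min(1,|\Delta|)\leqslant\phi(u)+\phi(v)$. Therefore

$$\int\min(1,|\Delta|)\,\mathrm dP\leqslant\Phi/2+4|Z'|\delta\lesssim M\delta,$$

and (4.7) completes the proof. $\square$

## 5 PROOFS OF THE COROLLARIES

*Proof of Corollary 5.* We always have $\varepsilon_n\leqslant1$, and the case $\alpha=\infty$ is in Theorem 4.

Let $\alpha=1$ and $H=\log M$. We may assume $H\leqslant\log\log n$. Since $\mathbb E_{\pi_\star}(\log p)_+\leqslant H+1$, we have $\pi_\star(p>t)\leqslant(H+1)/\log t$ for $t>1$. Taking $t=\sqrt n$ in (4.3) gives $\delta_n\lesssim H/\log n$, so $\delta_n\leqslant(\log n)^{-1/2}$ for large $n$. Hence

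$$\varepsilon_n\leqslant\omega\big((\log n)^{-1/4}\big)+\pi_\star\big(p>(\log n)^{1/4}\big)\lesssim H/\log\log n .$$

For $1<\alpha\leqslant2$, take $t=n^{1/\alpha}\|p(x,\cdot)\|_\alpha$ in (4.2). Its right side is then at most $3n^{-\beta}\|p(x,\cdot)\|_\alpha$. For $\alpha>2$, interpolation gives $\|p(x,\cdot)\|_2\leqslant\|p(x,\cdot)\|_\alpha^{1/(2\beta)}$, so $\mathcal C_\alpha(M)\subset\mathcal C_2(M)$. In both cases,

$$\delta_n\lesssim(M/n)^\gamma.\tag{5.1}$$

Jensen's inequality under $\pi_\star(\cdot\,|\,x)$ gives $\mathbb E_{\pi_\star}[p^\beta\,|\,x]\leqslant\|p(x,\cdot)\|_\alpha$. By (2.2), $\varepsilon_n\leqslant\alpha(M\delta_n)^\beta$, which proves the claim. $\square$

*Proof of Corollary 7.* Suppose $\mathbb R^d\times\mathbb R^d$ has a countable partition such that

$$k(x,y)k(x',y')\leqslant C\,k(x,y')k(x',y)$$

whenever $(x,y)$ and $(x',y')$ lie in the same cell $Q$. The scaling $p$ satisfies the same inequality. Integrating over $(x',y')\in Q$ gives $p\leqslant C/\pi_\star(Q)$ almost everywhere on $Q$.

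If $\log k$ is Lipschitz, partition according to the unit cube containing $y$. For the Brownian kernel, use the unit cube containing $x+y$. This is Minty's change of variables, used in entropic OT by Carlier et al. (2023). It works because the logarithm of the cross ratio is

$$2\eta\langle x-x',y-y'\rangle\leqslant\tfrac\eta2|(x+y)-(x'+y')|^2 .$$

Index the cells by $z\in\mathbb Z^d$ and write $w_z$ for their masses. By Hölder's inequality,

$$\mathbb E_{\pi_\star}p^a\leqslant C^a\sum_zw_z^{1-a}\leqslant C^a\Big(\sum_zw_z(1+|z|)^q\Big)^{1-a}\Big(\sum_z(1+|z|)^{-q(1-a)/a}\Big)^a<\infty .$$

By Jensen's inequality, the problem lies in $\mathcal C_{1+a}(M)$ for some $M$. Then (5.1) gives $\delta_n=O(n^{-a/(1+a)})$, and (2.2) gives $\varepsilon_n=O(\delta_n^a)$. $\square$

*Proof of Corollary 8.* As in (4.4), $\omega(\delta)\lesssim\mathbb E_{\pi_\star}[\omega(\delta p)]$, so we may assume $0<\delta\leqslant1/2$. Set

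$$\lambda_0=(1-\delta)\mu+\delta R_0,\qquad\lambda_1=(1-\delta)\nu+\delta R_1 .$$

Then $R_{01}\ll\lambda_0\otimes\lambda_1$. The marginal errors of the two plans sum to at most $9\delta$, and the density of $\pi_\star$ with respect to $\lambda_0\otimes\lambda_1$ is at most $4p$, $\pi_\star$-almost surely.

Apply Lemma 9, with $10\delta$, to the approximations in Proposition 2. The inequality passes to the limit because $t\mapsto t\,\omega(10\delta t)$ is $2$-Lipschitz. Conclude by (2.2) and (2.3). $\square$

## 6 PROOF OF THEOREM 6

The construction collects small imbalances from many states and forces all of them through one long chain.

There are $L\geqslant3$ chain states $1,\dots,L$ and $2S$ leaves $(s,\pm)$, where $1\leqslant s\leqslant S$. Fix $w\geqslant1/n$ and $v>0$ with $Sw\leqslant1/4$ and $Lv\leqslant1/2$. The vector $\nu$ gives mass $w$ to each leaf and $v$ to each of $2,\dots,L$. State $1$ receives the remaining mass, which is at least $v$. Put

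$$f=S\sqrt{w/n}.$$

**Lemma 10.** *There is a universal $C_1\geqslant1$ such that the following hold for large $n$. Consider planar Brownian problems whose marginals have weight vectors $\mu\leqslant2\nu$ and $\nu$.*

1. *If $S^2w\geqslant C_1$ and $v\geqslant C_1f$, the exact plug-in sampler has worst-case error $\gtrsim Lf$.*
2. *If $v\geqslant C_1f/\log n$, every sampler has worst-case error $\gtrsim Lf/\log n$.*

We first choose the parameters that give Theorem 6. Every coupling of these vectors has density $p_{ij}\leqslant1/\max(\mu_i,\nu_j)$. Its Shannon information is therefore at most the entropy of $\nu$. Likewise, both integrals defining $\mathcal C_\alpha(M)$ are at most $2\sum_j\nu_j^{1/\alpha}$.

**The case $\alpha=1$.** Take

$$w=\frac1n,\qquad S=\Big\lfloor\frac n{\log n}\Big\rfloor,\qquad v=\frac{C_1f}{\log n},\qquad L=\Big\lfloor\frac{\min(1,r_1)}{6v}\Big\rfloor .$$

For large $n$, we have $L\geqslant3$ and $\log(1/v)\leqslant3\log\log n$. The entropy of $\nu$ is at most

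$$1+2Sw\log n+Lv\log(1/v)\leqslant3+\tfrac12\log M\leqslant\log M .$$

Lemma 10(2) gives error $\gtrsim\min(1,r_1)$ for every sampler. This proves both assertions.

**The case $\alpha>1$.** For $\alpha=\infty$, read $\beta=1$ and $\gamma=1/2$. Let $\ell=1$ for the first assertion and $\ell=\log n$ for the second. With a small constant $c=c(\alpha)$, put

$$N=c\min\big\{M,\ (n^\gamma\ell)^{1/(1+\gamma)}\big\}.$$

For large $M,n$, the number $N$ is large and at most $n$. Choose

$$(w,S)=\begin{cases}\big(1/N,\ \lfloor N/4\rfloor\big),&\alpha\geqslant2,\\[2pt]\big(1/n,\ \lfloor n(N/n)^\beta/4\rfloor\big),&\alpha<2,\end{cases}\qquad v=\frac{C_1f}\ell,\qquad L=\Big\lfloor\frac{(Nv)^\beta}{2v}\Big\rfloor .$$

Then $f\asymp(N/n)^\gamma$, $S^2w\gtrsim N$ and $Nv\leqslant1$. In particular, $Lv\leqslant1/2$ and $L\geqslant\lfloor N/2\rfloor$.

For finite $\alpha$,

$$2\sum_j\nu_j^{1/\alpha}\leqslant2\big(1+Lv^{1/\alpha}+2Sw^{1/\alpha}\big)\leqslant2(1+N^\beta)\leqslant M^\beta .$$

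For $\alpha=\infty$, keep $L=\lfloor N/2\rfloor$ and increase $v$ to $1/N$, so that $p\leqslant N\leqslant M$. In either case, Lemma 10 gives an error of order at least

$$\frac{Lf}\ell\asymp\Big(\frac{Nf}\ell\Big)^\beta\asymp\min\Big(1,\frac{M^{1+\gamma}}{n^\gamma\ell}\Big)^\beta\geqslant\min(1,r_\alpha/\ell),$$

with constants depending on $\alpha$. This proves Theorem 6, given Lemma 10.

To prove the lemma, we use the geometry of the plane to restrict where mass can move. An off-diagonal entry $(i,j)$ of a coupling is a *move* $i\to j$. The *permitted* moves are

$$\text{leaf}\to1,\qquad i\to i+1\quad(1\leqslant i<L),\qquad L\to\text{any state other than }1 .$$

**Proposition 11.** *Fix finitely many pairs of probability vectors on the states. There is a sequence of placements of source points $x_i$ and target points $y_j$ in $\mathbb R^2$ along which the Brownian plan of each pair converges. Each limit has no directed cycle of moves. If some coupling of the pair uses only permitted moves, then so does its limit.*

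We prove this at the end of the section.

*Proof of Lemma 10.* Only finitely many pairs of vectors occur below. So it suffices to work with the limits in Proposition 11, and then take a placement far enough along the sequence. Let

$$E=\{(i,i+1):2\leqslant i<L\}.$$

*Part 1.* Take $\mu=\nu$. The moves of any coupling then form a circulation. An acyclic circulation is zero, so the limiting population plan gives $E$ mass zero.

Let $\hat\mu,\hat\nu$ be the empirical vectors, and put $\xi=\hat\mu-\hat\nu$. Define

$$F=\sum_{j\text{ leaf}}(\xi_j)_+,\qquad W=\max_{i\leqslant L}\max\Big\{\Big|\sum_{j=1}^i\xi_j\Big|,\ |\hat\mu_i-\mu_i|\Big\}.$$

For a leaf $j$, the variable $n\xi_j$ is a sum of $n$ independent symmetric variables with values in $\{0,\pm1\}$. Since $nw\geqslant1$, its variance is $\asymp nw$ and its fourth moment is $\lesssim(nw)^2$. Hence $\mathbb EF\gtrsim f$ and $\mathbb EF^2\lesssim f^2$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb EW\lesssim n^{-1/2}\leqslant f/\sqrt{C_1}$.

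Take $C_1$ large. By the Paley–Zygmund and Markov inequalities, there is a universal $c_0>0$ such that, with probability at least $c_0$,

$$c_0f\leqslant F\leqslant v/2,\qquad W\leqslant F/2 .$$

On this event there is a coupling that uses only permitted moves:

- each leaf sends its excess to state $1$;
- each state $i<L$ sends $F+\sum_{j=1}^i\xi_j$ to $i+1$;
- state $L$ fills the deficits of the leaves.

Indeed, each chain state sends an amount in $[F-W,F+W]\subset[0,v-W]$, and its remaining mass stays on the diagonal.

The limiting empirical plan therefore uses only permitted moves. For $i<L$, the set $\{1,\dots,i\}$ receives at least $F$ from the leaves, and can export only through $i\to i+1$. That move has mass at least $F-W\geqslant F/2$. So the sampler gives $E$ probability $\gtrsim Lf$, which proves Part 1.

Along the sequence of placements, $\pi_\star(E)\to0$ while this probability stays bounded below. This also proves the statement about relative entropy after Theorem 6.

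*Part 2.* Let $m=\lceil10\log n\rceil$ and $t_0=(10m)^{-2}$. On $[t_0,1]$, the function $\psi(t)=\sqrt{t_0/t}$ has uniform distance at least $1/10$ from polynomials of degree at most $m$.

To see this, note that a closer polynomial would be bounded by $1.1$. By Markov's inequality for polynomials, its derivative would be bounded by $2.2m^2/(1-t_0)$. It would then change by less than $0.1$ between $t_0$ and $4t_0$, whereas $\psi$ changes by $1/2$.

By the Hahn–Banach theorem, there are probability measures $\sigma_0,\sigma_1$ on $[t_0,1]$ with equal moments up to order $m$ and

$$\int\psi\,\mathrm d(\sigma_1-\sigma_0)\geqslant1/5 .$$

Carathéodory's theorem lets us take them finitely supported.

Under prior $e\in\{0,1\}$, draw $T$ from $(t_0/t)\,\sigma_e(\mathrm dt)$, with the missing mass placed at zero. Set $\theta=\pm\kappa\sqrt T$, with an independent fair sign and $\kappa=1/(4\sqrt{nw})$. The two laws of $\theta$ have equal moments up to order $m$, and

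$$\mathbb E_e\theta^2=\kappa^2t_0,\qquad\mathbb E_1|\theta|-\mathbb E_0|\theta|\geqslant\kappa\sqrt{t_0}/5 .$$

Draw independent copies $\theta_1,\dots,\theta_S$. Put $\mu(s,\pm)=w(1\pm\theta_s)$, and let $\mu=\nu$ on the chain. The total excess on the leaves is $F=w\sum_s|\theta_s|$. With $f'=Sw\kappa\sqrt{t_0}=f/(40m)$, we have

$$\mathbb E_eF^2\leqslant f'^2,\qquad\mathbb E_1F-\mathbb E_0F\geqslant f'/5,\qquad v\geqslant20f'.$$

*The targets are separated.* If $F\leqslant v$, the coupling from Part 1 is feasible, so the limiting plan $\pi$ uses only permitted moves. A move from $L$ back into the chain would create a cycle, because each chain state sends what it receives. So would a leaf that both sends and receives. Hence every forward link carries exactly $F$, and $\pi(E)=(L-2)F$.

If $F>v$, we still have $0\leqslant\pi(E)\leqslant(L-2)v$. It follows that

$$\Big|\frac{\mathbb E_e\pi(E)}{L-2}-\mathbb E_eF\Big|\leqslant\mathbb E_e[F;\,F>v]\leqslant\frac{f'}{20},$$

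and therefore

$$\mathbb E_1\pi(E)-\mathbb E_0\pi(E)\geqslant(L-2)f'/10.\tag{6.1}$$

*The data are indistinguishable.* Condition on everything except the signs of the leaves in the sample from $\mu$. This information has the same law for every $\theta$. Given it, the signs for different $s$ are independent under either prior.

Let $N_s\sim\mathrm{Bin}(n,2w)$ count the draws at $(s,\pm)$. Expand $\mathbb E_e\prod_{i\leqslant N_s}(1+\theta z_i)$ in the characters of $\{\pm1\}^{N_s}$. The two sign densities, relative to the uniform law, have squared $L^2$ distance

$$\sum_{j>m}\binom{N_s}j(\mathbb E_1\theta^j-\mathbb E_0\theta^j)^2 .$$

Its expectation is at most $\sum_{j>m}(2nw\kappa^2)^j\leqslant8^{-m}$. Summing over $s$, the laws of the data under the two priors are within $S\,8^{-m/2}\leqslant n^{-9}$ in total variation.

If a sampler has error at most $\varepsilon$ on all these problems, (6.1) gives

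$$2\varepsilon+n^{-9}\geqslant(L-2)f'/10 .$$

Since $f\geqslant1/n$, this yields $\varepsilon\gtrsim Lf/\log n$ for large $n$. $\square$

*Proof of Proposition 11.* Write $\mathbf e(a)=(\cos a,\sin a)$. Assign distinct angles $a_j\in(0,\pi/4)$ to the states $j\neq1$, with $a_2<\dots<a_L$ smaller than all leaf angles. Define

$$y_j=\mathbf e(a_j),\quad\Lambda_j(x)=\langle x,y_j\rangle\quad(j\neq1),\qquad y_1=(2,0),\quad\Lambda_1(x)=\langle x,y_1\rangle-1 .$$

The following table defines points $\bar x_i$ and lists exactly which indices $j$ maximize $\Lambda_j(\bar x_i)$.

| State $i$ | Point $\bar x_i$ | Maximizing indices |
|---|---|---|
| leaf | $\mathbf e(a_i)/(2\cos a_i-1)$ | $i$ and $1$ |
| $1$ | $\mathbf e(a_2)/(2\cos a_2-1)$ | $1$ and $2$ |
| $2\leqslant i<L$ | $\frac12\mathbf e\big((a_i+a_{i+1})/2\big)$ | $i$ and $i+1$ |
| $L$ | $0$ | all except $1$ |

Index $i$ is the unique maximizer at $o_i$, where $o_i=y_i/2$ for $i\neq1$ and $o_1=y_1$. For $0<\epsilon<1$, set

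$$x_i=(1-\epsilon)\bar x_i+\epsilon o_i,\qquad c_{ij}=\Lambda_i(x_i)-\Lambda_j(x_i).$$

Then $c_{ii}=0$ and $c_{ij}>0$ for $i\neq j$. As $\epsilon\to0$, the cost of a move tends to zero if it is permitted, and to a positive limit otherwise.

The cost $c_{ij}$ differs from $\frac12|x_i-y_j|^2$ by a function of $i$ plus a function of $j$. Dilating the plane sends the effective entropic regularization to zero. Along a subsequence of dilations, all the Brownian plans thus converge to optimal couplings for $c$. These have no cycle of moves, since transferring mass from a cycle to the diagonal preserves the marginals and lowers the cost.

Now let $\epsilon\to0$ along a subsequence on which these couplings converge. The limits remain acyclic. If a coupling with only permitted moves exists, the optimal cost tends to zero, so the limit uses no other moves. A diagonal choice of $\epsilon$ and the dilation gives the required sequence. $\square$

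## 7 CONCLUSION

When the reference has an endpoint density, the plug-in sampler is consistent for every Schrödinger problem of finite value. Its error is controlled by the dependence between the endpoints alone. In the worst case, the sample size is exponential in the Sibson information and doubly exponential in the Shannon information.

Two questions remain. For $\alpha>1$, our minimax lower bounds leave a logarithmic gap, and we do not know whether a bias correction can exploit it. Our hard examples also have widely separated atoms. It would be useful to know which connectivity assumptions on the marginals bring the sample size down to that of importance sampling.
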